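# PATTERN-LANGUAGE INCLUSION WITHOUT EXHAUSTIVE SEARCH: LUO'S INEQUALITY FOR MORPHIC INCLUSIONS AND UP TO LENGTH EIGHT, AND THE EXACT INCLUSION DEPTH AT THOSE LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a pattern $r$ put $\mu(r)=2|r|-\#\mathrm{var}(r)$. Luo conjectured that a strict inclusion $L(p)\subsetneq L(q)$ of non-erasing pattern languages forces $\mu(p)>\mu(q)$. Korea Superintelligence Labs proved this for inclusions realised by a morphism and, by a machine check of about $1.34\times10^{10}$ pairs, for patterns of length at most 8 over two letters. We give a short, self-contained proof of both results that uses no computer. The shortest words of a binary pattern language form an affine space over $\mathbb F_2$, and we bound its dimension by a translation argument and a count. The proof applies to every finite alphabet with at least two letters. It also gives the inequality, at any length, when $|p|\le|q|+1$ or when $p$ has at most seven variables. We deduce that the inclusion depth of $p$ is exactly $2|p|-\#\mathrm{var}(p)-1$ when $|p|\le8$. The unrestricted conjecture is not settled here.

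## 1. Introduction

**Patterns and depth.** Let $\Sigma$ be a finite alphabet of at least two *terminals*. A *pattern* $r$ is a non-empty word made of terminals and variables. Its language $L(r)$, introduced by Angluin [2], consists of the words obtained by substituting a word of $\Sigma^+$ for each variable, consistently across its occurrences. We write $|r|$ for the length of $r$ and $\#\mathrm{var}(r)$ for its number of distinct variables, and put
$$\mu(r)=2|r|-\#\mathrm{var}(r).$$
The *inclusion depth* $\mathrm{ID}_\Sigma(p)$ is the largest number of steps in a strictly decreasing chain of pattern languages from $L(x_1)=\Sigma^+$ to $L(p)$.

**The conjecture and earlier work.** Luo [6] asked whether $\mathrm{ID}_\Sigma(p)=\mu(p)-1$ always holds. He reduced the question to his Conjecture 1:
$$L(p)\subsetneq L(q)\quad\Longrightarrow\quad\mu(p)>\mu(q).\tag{1}$$
He reported a computer verification through length 7.

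The closest work to ours is [5], which establishes (1) in two cases. Its Theorem 3.4 treats *morphic* inclusions, where $p$ arises from $q$ by substituting patterns for variables. Its Theorem 4.4 treats binary patterns of length at most 8. The proof of the latter tests every ordered pair from a list of 115,974 patterns in Lean, and three further lemmas justify the test. We know of no earlier proof of that theorem by hand.

**Results.**

- *The two theorems of* [5]. Implication (1) holds for morphic inclusions (Theorem 3.1) and whenever $|p|\le8$ (Theorem 4.5(a)). The exhaustive search is replaced by a covering lemma and a count. The count leaves two shapes for $q$, and each is excluded in a few lines.
- *Two cases with no bound on length.* The same proof gives (1) when $|p|\le|q|+1$ and when $\#\mathrm{var}(p)\le7$ (Theorem 4.5(b),(c)).
- *The depth formula for $|p|\le8$.* In this range $\mathrm{ID}_\Sigma(p)=\mu(p)-1$ (Corollary 5.2). For binary patterns, the upper bound is Corollary 5.4 of [5].

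**What is not claimed.** We prove neither (1) nor the depth formula for all patterns. The proofs below have not been formalised.

**Provenance.** No outside result is used in the proofs, but several ideas are borrowed.

- Lemma 2.1, the use of shortest words, and the treatment of equal lengths in Lemma 4.1 go back to Angluin [2]. The computation in [5] showed that shortest words suffice as witnesses through length 8.
- Section 3 is a condensed form of the count in [5, §3].
- Counting the instances of a pattern by the lengths of the substituted words is standard in pattern avoidance; see Bell and Goh [3] and Rampersad [7].
- Lemma 4.2 was suggested by Tarsi's lemma on minimal covers of a cube [1] and its proof by transversals. A matroid version of Tarsi's lemma appears in [4]. Our argument is direct and needs no transversal theorem.
- Building long chains by local changes to a pattern, as in Proposition 5.1, is proposed in [5, §6].

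## 2. Preliminaries

**Substitutions.** A *substitution* $\sigma$ sends each variable to a (non-empty) pattern and fixes the terminals.

**Lemma 2.1.** *For every substitution $\sigma$ and pattern $q$, we have $L(\sigma(q))\subseteq L(q)$.*

*Proof.* Following $\sigma$ by a substitution of non-empty terminal words is again a substitution of non-empty terminal words. □

**Shortest words.** Let $S(r)$ be the set of words obtained from $r$ by substituting a single letter for each variable. These are the shortest words of $L(r)$. They have length $|r|$, and there are $|\Sigma|^{\#\mathrm{var}(r)}$ of them. They are the solutions $w\in\Sigma^{|r|}$ of
$$w_i=a\ \text{ if $r_i$ is the terminal $a$},\qquad w_i=w_j\ \text{ if $i\ne j$ and $r_i,r_j$ are the same variable}.\tag{2}$$
For $\Sigma=\{0,1\}=\mathbb F_2$, the set $S(r)$ is therefore an affine subspace of dimension $\#\mathrm{var}(r)$.

**Notation.** Whenever $L(p)\subseteq L(q)$, we put
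$$d=|p|-|q|,\qquad k=\#\mathrm{var}(p),\qquad v=\#\mathrm{var}(q).$$
Comparing shortest words gives $d\ge0$. Since $\mu(p)-\mu(q)=v+2d-k$, the conclusion of (1) reads
$$k<v+2d.\tag{3}$$
We write $m_x$ for the number of occurrences of a variable $x$ in $q$, and sums over $x$ run over the distinct variables of $q$. A *singleton* of a pattern is a variable that occurs in it exactly once.

## 3. Morphic inclusions

**Theorem 3.1.** *If $p=\sigma(q)$ for a substitution $\sigma$, then $\mu(p)\ge\mu(q)$. If equality holds, then $\sigma$ renames the variables of $q$ injectively, and $L(p)=L(q)$. Hence (1) holds for every morphic inclusion.*

*Proof.* Every variable of $p$ occurs in some $\sigma(x)$, so
$$k-v\le\sum_x\bigl(|\sigma(x)|-1\bigr)\le\sum_x m_x\bigl(|\sigma(x)|-1\bigr)=d.$$
Thus $\mu(p)-\mu(q)\ge d\ge0$. If $\mu(p)=\mu(q)$, then $d=0$ and $k=v$. The $v$ images $\sigma(x)$ are then single symbols, and together they contain $v$ distinct variables. So $\sigma$ is an injective renaming, which does not change the language. □

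## 4. Patterns of length at most eight

We treat $d=0$, $d=1$ and $d\ge2$ in turn.

### Equal lengths

**Lemma 4.1.** *If $L(p)\subsetneq L(q)$ and $d=0$, then $k<v$.*

*Proof.* We have $S(p)\subseteq S(q)$, so $k\ge v$ would force $S(p)=S(q)$. But $S(r)$ determines $r$ up to renaming. Indeed, a position holds the terminal $a$ exactly when all words of $S(r)$ have $a$ there. Two other positions hold the same variable exactly when every word of $S(r)$ has equal letters at them. We would get $L(p)=L(q)$, a contradiction. □

### Two letters, and a cover of the shortest words

For $d\ge1$ we prove (3) from the inclusion $L(p)\subseteq L(q)$ alone, and this allows us to assume $\Sigma=\{0,1\}$. To see why, name two terminals $0$ and $1$. Let $h$ send all other terminals to $0$ and fix $0$, $1$ and the variables. Then $h(L(r))$ is the language of $h(r)$ over $\{0,1\}$. So applying $h$ preserves the inclusion, as well as $|p|$, $d$, $k$ and $v$.

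Let $E$ be the set of vectors $e=(e_x)$ of non-negative integers with
$$\sum_x m_xe_x=d,$$
and write $|e|=\sum_xe_x\le d$. For $e\in E$, form $q_e$ from $q$ by replacing each variable $x$ with its own block of $1+e_x$ distinct new variables. The pattern $q_e$ has length $|p|$ and has $v+|e|$ variables.

A word of $L(q)$ of length $|p|$ comes from a substitution whose images have lengths $1+e_x$ for some $e\in E$. Therefore
$$S(p)\subseteq\bigcup_{e\in E}S(q_e),\qquad\text{and so}\qquad 2^{k-v}\le\sum_{e\in E}2^{|e|}.\tag{4}$$

### Lengths differing by one

**Lemma 4.2.** *Let $U\subseteq\mathbb F_2^n$, let $C\subseteq\mathbb F_2^n$ be an affine subspace, and let $z$ be a vector with $U+z=U$ and $(C+z)\cap C=\emptyset$. If an affine subspace $A$ lies in $U\cup C$ but not in $C$, then $U$ contains an affine subspace of dimension at least $\dim A$.*

*Proof.* The translate $A+z$ is either equal to $A$ or disjoint from it.

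Suppose $A+z=A$. For each $w\in A$, one of $w$ and $w+z$ lies outside $C$, and hence in $U$. As $U+z=U$, both lie in $U$. So $A\subseteq U$.

Suppose $A+z$ is disjoint from $A$. Choose an affine equation that holds on $C$ and fails somewhere on $A$, and let $B$ be the set of points of $A$ where it fails. Over $\mathbb F_2$, the set $B$ is an affine subspace, and it is either half of $A$ or all of $A$. It misses $C$, so $B\subseteq U$. Then $B\cup(B+z)$ is an affine subspace contained in $U$, with $2|B|\ge|A|$ points. □

**Lemma 4.3.** *If $L(p)\subseteq L(q)$ and $d=1$, then $k\le v+1$.*

*Proof.* Let $j_1<\dots<j_s$ be the positions of the singletons of $q$. The patterns $q_e$ are $r_1,\dots,r_s$, where $r_i$ has two new singletons in place of the one at position $j_i$. Each $C_i=S(r_i)$ has dimension $v+1$.

We show by induction on $i$ that every affine subspace contained in $C_1\cup\dots\cup C_i$ has dimension at most $v+1$. By (4), the case $i=s$ applies to $S(p)$ and proves the lemma.

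The case $i=1$ is clear. For $i>1$ put $a=j_{i-1}+1$. If $a=j_i$, then $C_i=C_{i-1}$ and nothing changes. Otherwise $j_{i-1}<a<j_i$. Let $z$ be the unit vector at position $a$.

- In each of $r_1,\dots,r_{i-1}$, position $a$ holds a singleton. In $r_{i-1}$ it is the second new variable. In the earlier patterns it is the singleton from position $j_{i-1}$ of $q$, moved one place right. So $U=C_1\cup\dots\cup C_{i-1}$ satisfies $U+z=U$.
- In $r_i$, position $a$ holds the $a$-th symbol of $q$, which is a terminal or a repeated variable. Changing only that letter of a word of $C_i$ violates one of the equations (2). So $(C_i+z)\cap C_i=\emptyset$.

An affine subspace of $U\cup C_i$ that lies in $C_i$ has dimension at most $v+1$. Any other has dimension at most $v+1$ by Lemma 4.2 and the induction hypothesis. □

### Lengths differing by at least two

**Lemma 4.4.** *Let $L(p)\subseteq L(q)$ and $d\ge2$. If $k\le7$ or $|p|\le8$, then $k<v+2d$.*

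*Proof.* Suppose not. Under either hypothesis $v+2d\le k\le8$, and (4) gives
$$4^d\le\sum_{e\in E}2^{|e|}.\tag{5}$$
If $v\le2$, then $E$ has at most $d+1$ elements, and the sum is at most $(d+1)2^d<4^d$. Hence $d=2$ and $v\in\{3,4\}$.

Substituting $0$ for all variables of $p$ gives a word of $L(q)$, so the terminal $1$ occurs no more often in $q$ than in $p$. By symmetry the same holds for $0$. Since $p$ has at most $|p|-k$ terminal positions,
$$q\text{ has at least }|q|-(|p|-k)=k-2\ge v+2\text{ variable positions}.\tag{6}$$

Let $q$ have $s$ singletons, and $t$ variables that occur exactly twice. Then $s+t\le v$, and $s<v$ by (6). A vector of $E$ either distributes two units among the singletons or gives one unit to a variable that occurs twice. So (5) becomes
$$16\le4\binom{s+1}{2}+2t.\tag{7}$$
For $v=3$ the right side is at most $14$. Hence $v=4$ and $k=8$, which settles the case $k\le7$.

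Now let $|p|\le8$. Then $p$ consists of eight distinct variables, so $S(p)=\{0,1\}^8$. The pattern $q$ has length 6, and by (6) it has no terminals. Its four variables therefore have multiplicities $1,1,2,2$ or $1,1,1,3$.

*Multiplicities $1,1,2,2$.* Here (7) is an equality, so the five sets $S(q_e)$ can cover $\{0,1\}^8$ only if they are disjoint. But each contains $0^8$.

*Multiplicities $1,1,1,3$.* Let $y$ be the repeated variable, with its first occurrence at position $i$ and its last at position $j$. In a word of $L(q)$ of length 8, the image of $y$ is a single letter, because $m_y>d$. Each occurrence of $y$ is moved to the right by at most two places.

- If $j=i+2$, then $q$ contains $yyy$, so $01010101\notin L(q)$.
- If $j\ge i+3$, then $0^{i+2}1^{6-i}\notin L(q)$, since the first $y$ would fall on a $0$ and the last on a $1$.

In every case $S(p)\not\subseteq L(q)$, a contradiction. □

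### The theorem

**Theorem 4.5.** *Let $p$ and $q$ be patterns over a finite alphabet with at least two letters, and let $L(p)\subsetneq L(q)$. Then*
$$2|p|-\#\mathrm{var}(p)>2|q|-\#\mathrm{var}(q)$$
*provided that at least one of the following holds:*

(a) $|p|\le8$;

(b) $|p|\le|q|+1$;

(c) $\#\mathrm{var}(p)\le7$.

*Proof.* Inequality (3) follows from Lemma 4.1 if $d=0$, and from Lemma 4.3 if $d=1$. If $d\ge2$, then (a) or (c) holds, and Lemma 4.4 applies. □

**Remark 4.6.** The bound $k\le v+d$ holds for morphic inclusions and for $d\le1$, but it can fail for $d=2$. Every binary word of length 4 has a non-empty square as a factor, so $L(x_1x_2\cdots x_6)\subsetneq L(xyyz)$ over $\{0,1\}$. Here $k=6$, $v=3$ and $d=2$. The two measures are 6 and 5, so Lemma 4.4 is sharp.

## 5. Inclusion depth up to length eight

**Proposition 5.1.** *Every pattern $p$ satisfies $\mathrm{ID}_\Sigma(p)\ge\mu(p)-1$.*

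*Proof.* We use induction on $\mu(p)$. If $\mu(p)=1$, then $p$ is a single variable and there is nothing to prove. Otherwise it suffices to find $q$ with $L(p)\subsetneq L(q)$ and $\mu(q)=\mu(p)-1$.

If some position of $p$ holds a terminal or a repeated variable, put a new variable at that one position to get $q$. The length is unchanged and there is one more variable. Lemma 2.1 gives the inclusion, which is strict because $|S(q)|>|S(p)|$.

If there is no such position, then $p=x_1\cdots x_n$ up to renaming, with $n\ge2$. Take $q=x_1\cdots x_{n-1}$. □

**Corollary 5.2.** *Over a finite alphabet with at least two letters, every pattern $p$ with $|p|\le8$ satisfies*
$$\mathrm{ID}_\Sigma(p)=2|p|-\#\mathrm{var}(p)-1.$$

*Proof.* Each pattern $r$ in a chain from $L(x_1)$ to $L(p)$ has $L(p)\subseteq L(r)$, so $|r|\le|p|\le8$. By Theorem 4.5(a), every step raises $\mu$ by at least one, starting from $\mu(x_1)=1$. So the chain has at most $\mu(p)-1$ steps. Proposition 5.1 gives the reverse bound. □

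In particular $\mathrm{ID}_\Sigma(0x_11)=4$, the value stated in [6] and proved in [5].

## 6. What remains open

**The general conjecture.** A counterexample to (1) must be non-morphic, with $|p|\ge9$, $|p|\ge|q|+2$ and $\#\mathrm{var}(p)\ge8$. For $d\ge2$, the count (4) weakens as $q$ gains singletons. The induction of Lemma 4.3 does not take over, since it needs a fresh coordinate for each new set in the cover, and there can be more sets than coordinates.

**The depth beyond length eight.** By Proposition 5.1, only the upper bound in Luo's formula is still in question.
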